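\documentclass[onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Featured}{Featured Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\ES}{$m$-\textsc{Exact-Sparse}}
\newcommand{\Lopt}{\Lambda_{opt}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ps}[1]{\langle #1\rangle}

\begin{document}

\title{A short proof of recovery and exponential convergence of the Frank-Wolfe Algorithm for the \ES{} Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cherfaoui, Emiya, Ralaivola and Anthoine proved that the Frank-Wolfe algorithm, applied to a sparse signal in an incoherent dictionary, selects only correct atoms and eventually converges exponentially, provided that the constraint set is large enough. We give a short, self-contained proof. It examines the largest coefficient of the error and compares the line search with one trial step. It needs no singular value, no formula for the optimal step, no case distinction and no prior convergence theorem. The resulting bound holds from the first iteration, with a rate constant at least four times the original one.
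\end{abstract}

\section{Introduction}

\subsection{The \ES{} problem}

Let $\Phi=[\varphi_1\cdots\varphi_n]\in\mathbb{R}^{d\times n}$ be a \emph{dictionary}, whose columns, the \emph{atoms}, have unit Euclidean norm. A signal $y$ is \emph{$m$-sparse} ($m\ge1$) if $y=\Phi x^*$ for a vector $x^*$ whose support $\Lopt$ has at most $m$ elements. The \ES{} problem asks for such a vector, given $y$ and $\Phi$. One approach is to fix $\beta>0$ and run the Frank-Wolfe (FW) algorithm~\cite{FW56} on the relaxation
\begin{equation}\label{eq:relax}
\min_{x\in\mathbb{R}^n}\ \tfrac12\norm{y-\Phi x}_2^2\quad\text{s.t. }\norm{x}_1\le\beta .
\end{equation}
Two questions then arise: whether the selected atoms are indexed by $\Lopt$ (\emph{recovery}), and how fast the residual $r_k=y-\Phi x_k$ of the $k$-th iterate decreases (\emph{convergence}).

\subsection{Related work}

For Matching Pursuit (MP)~\cite{MZ92} and its orthogonal variant in incoherent dictionaries, both questions were answered by Tropp~\cite{T04} and by Gribonval and Vandergheynst~\cite{GV06}. Cherfaoui, Emiya, Ralaivola and Anthoine~\cite{CERA19} answered them for FW. Their proof imports Tropp's recovery estimates, his bound on the smallest singular value of a subdictionary, and the general convergence theorem for FW. It then shows that the line search never returns the step $1$, waits until $x_k$ is close to $x^*$, and builds a feasible perturbation of $x_k$. A second argument removes the waiting time when $\beta$ is large.

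Exponential convergence of FW towards an interior optimum is classical~\cite{W70,GM86}; see \cite{LJ13,B22,RT26} for later treatments. The results closest to ours are those of Epelman and Freund~\cite{EF00} on von Neumann's algorithm and of Beck and Teboulle~\cite{BT04} on linear systems with a Slater point. They suggest a shorter route than that of~\cite{CERA19}, which also has no waiting time: establish recovery, restrict the problem to the support, inscribe a Euclidean ball by means of a singular value bound, and apply an interior-optimum theorem. The usual proofs of that last theorem compute an unconstrained step size, and then either check that it is at most $1$~\cite{BT04} or treat the other case separately~\cite{LJ13}.

We borrow two ideas from this literature. Proving recovery through the largest coefficient is a standard argument for greedy pursuits~\cite[Ch.~5]{FR13}. Correlating the residual with the vector that joins the signal to the selected vertex is the idea of \cite{EF00,BT04}, and our rate has the same form as theirs. We prove everything that we use.

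\subsection{Main Results}

The \emph{Babel function} and the \emph{coherence} of $\Phi$ are
\[
\mu_1(p)=\max_{|\Lambda|\le p,\ i\notin\Lambda}\ \sum_{j\in\Lambda}|\ps{\varphi_i,\varphi_j}|,
\qquad \mu=\mu_1(1).
\]
The two statements below are Theorems~1 and~2 of~\cite{CERA19}, the second in a stronger form.

\begin{Featured}
If $y$ is $m$-sparse and $m<\frac12(\mu^{-1}+1)$, then every atom selected by FW is indexed by $\Lopt$.
\end{Featured}

\begin{Featured}\label{feat:rate}
If moreover $\norm{x^*}_1<\beta$, then for every $k\ge0$,
\[
\norm{r_{k+1}}_2^2\le(1-4\theta)\norm{r_k}_2^2,
\qquad\text{where}\quad
\theta=\frac{1-\mu_1(m-1)}{16\,m}\Bigl(1-\frac{\norm{x^*}_1}{\beta}\Bigr)^2 .
\]
\end{Featured}

In~\cite{CERA19} the factor is $1-\theta$, and the bound holds beyond an unspecified iteration.

Our contribution is the proof, which shortens both routes above in two ways. First, the inequality that gives recovery also gives the lower bound on correlations that the rate requires, so the singular values and the inscribed ball are not needed. Second, we write the step size as $t/(1+t)$. Every $t\ge0$ is then admissible, and the new residual is a shrunken copy of the residual of an MP-like step, so the optimal step need not be analyzed. This rescaling is similar to the normalization that relates the perceptron to von Neumann's algorithm (see the references in~\cite{PRS15}).

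\subsection{Organization of the Paper}

Section~\ref{sec:algo} describes the algorithms. Section~\ref{sec:results} states the results, and Section~\ref{sec:tight} discusses their tightness. The complete proof of the two featured theorems consists of the proof of Theorem~\ref{th:recovery} and Appendix~\ref{app:rate}.

\section{MP and FW Algorithms}\label{sec:algo}

Both algorithms start from $x_0=0$. At iteration $k$ they select any index $i_k$ that attains
\[
c_k=\max_{i}|\ps{\varphi_i,r_k}|,\qquad r_k=y-\Phi x_k .
\]
We write $v[i]$ for the entries of a vector $v$, and $e_1,\dots,e_n$ for the canonical basis of $\mathbb{R}^n$.

\subsection{Matching Pursuit}

MP subtracts from $r_k$ its projection on $\varphi_{i_k}$, so that $\norm{r_{k+1}}_2^2=\norm{r_k}_2^2-c_k^2$. We will see that FW achieves a fixed fraction of this decrease.

\subsection{Frank-Wolfe for the \ES{} problem}

On Problem~\eqref{eq:relax}, an iteration of FW is as follows.
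\begin{enumerate}
\item Vertex: $s_k=\beta\,\sign(\ps{\varphi_{i_k},r_k})\,e_{i_k}$.
\item Line search: $\gamma_k$ minimizes $\norm{y-\Phi((1-\gamma)x_k+\gamma s_k)}_2$ over $\gamma\in[0,1]$.
\item Update: $x_{k+1}=(1-\gamma_k)x_k+\gamma_k s_k$.
\end{enumerate}
We stop the algorithm if $r_k=0$. (If it were continued, the line search would keep the residual at zero, and the rate bounds would hold trivially.) The definitions of $s_k$ and $c_k$ give
\begin{equation}\label{eq:basic}
\ps{\Phi s_k,r_k}=\beta c_k,
\qquad
\ps{\Phi v,r_k}\le\norm{v}_1\,c_k\quad\text{for all }v\in\mathbb{R}^n .
\end{equation}

\section{Results: Exact recovery and exponential convergence}\label{sec:results}

From now on $y=\Phi x^*$ is $m$-sparse, the $x_k$ are the FW iterates, and
\[
\eta=1-\mu_1(m-1).
\]

\subsection{Recovery condition}

The first theorem shows that the selected atom is correct and is well correlated with the residual. Inequality~\eqref{eq:corr} is known from the analysis of MP~\cite{GV06}; here it is a by-product of recovery.

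\begin{Theorem}\label{th:recovery}
If $m<\frac12(\mu^{-1}+1)$, then $\eta>0$ and, at every iteration, $i_k\in\Lopt$ and
\begin{equation}\label{eq:corr}
c_k^2\ge\frac{\eta}{m}\norm{r_k}_2^2 .
\end{equation}
\end{Theorem}

\begin{proof}
The hypothesis gives $\mu_1(m)\le m\mu<1-(m-1)\mu\le\eta$.

Suppose that $x_k$ is supported in $\Lopt$, as $x_0$ is. Put $h=x^*-x_k$, so that $r_k=\sum_{l\in\Lopt}h[l]\varphi_l\neq0$, and choose $j\in\Lopt$ with $|h[j]|=\norm{h}_\infty>0$. The expansion of $\ps{\varphi_j,r_k}$ consists of $h[j]$ and at most $m-1$ other terms, whose moduli add up to at most $\mu_1(m-1)\norm{h}_\infty$. Hence
\begin{equation}\label{eq:largest}
c_k\ge|\ps{\varphi_j,r_k}|\ge\eta\norm{h}_\infty .
\end{equation}
For $i\notin\Lopt$, the same expansion gives $|\ps{\varphi_i,r_k}|\le\mu_1(m)\norm{h}_\infty<c_k$. Thus $i_k\in\Lopt$ and $x_{k+1}$ is supported in $\Lopt$, which completes the induction. Finally, by \eqref{eq:basic} and \eqref{eq:largest},
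\[
\norm{r_k}_2^2=\ps{\Phi h,r_k}\le m\norm{h}_\infty c_k\le\frac{m}{\eta}\,c_k^2 .\qedhere
\]
\end{proof}

\subsection{Rate of convergence}

The next theorem contains Featured Theorem~\ref{feat:rate}.

\begin{Theorem}\label{th:rate}
If $m<\frac12(\mu^{-1}+1)$ and $\norm{x^*}_1<\beta$, then at every iteration $k\ge0$,
\[
\norm{r_{k+1}}_2^2\le(1-\theta^*)\norm{r_k}_2^2,
\qquad\text{where}\quad
\theta^*=\frac{\eta}{m}\Bigl(\frac{\beta-\norm{x^*}_1}{\beta+\norm{y}_2}\Bigr)^2\ge4\theta>0 .
\]
\end{Theorem}

Appendix~\ref{app:rate} gives the proof. The factor $\eta/m$ is the rate that~\eqref{eq:corr} yields for MP. The squared factor is the fraction of the MP decrease that an FW step is guaranteed to achieve.

\begin{remark}[ERC]
As in~\cite{CERA19}, the condition on $m$ may be replaced in both theorems by $\eta>0$ together with Tropp's exact recovery condition $\max_{i\notin\Lopt}\norm{\Phi_{\Lopt}^+\varphi_i}_1<1$. Here $\Phi_{\Lopt}^+$ is the pseudoinverse of the matrix $\Phi_{\Lopt}$ of atoms indexed by $\Lopt$. Only the estimate for $i\notin\Lopt$ changes. Since $r_k$ is a nonzero vector in the range of $\Phi_{\Lopt}$, we have $c_k>0$ and, following~\cite{T04},
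\[
|\ps{\varphi_i,r_k}|=|\ps{\Phi_{\Lopt}\Phi_{\Lopt}^+\varphi_i,r_k}|\le\norm{\Phi_{\Lopt}^+\varphi_i}_1\,c_k<c_k .
\]
The conclusion $i_k\in\Lopt$ alone does not need $\eta>0$.
\end{remark}

The condition $\norm{x^*}_1<\beta$ involves the unknown vector $x^*$. Theorem~3 of~\cite{CERA19} gives a threshold on $\beta$ that can be computed from the data. Half of that threshold is enough.

\begin{Theorem}\label{th:beta}
If $m<\frac12(\mu^{-1}+1)$ and $\beta>\norm{y}_2\sqrt{m/\eta}$, then the conclusion of Theorem~\ref{th:rate} holds.
\end{Theorem}

This follows from a norm comparison, Lemma~\ref{lem:norm} in Appendix~\ref{app:beta}. Together with Theorem~\ref{th:recovery}, that lemma also transfers any bound on the residuals to the iterates:
\begin{equation}\label{eq:iterates}
\norm{x_k-x^*}_1\le\sqrt{m/\eta}\;\norm{r_k}_2 .
\end{equation}

\section{Tightness of the Results}\label{sec:tight}

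This section is not used in the proofs of the theorems.

The constant $\theta^*$ in Theorem~\ref{th:rate} cannot be multiplied by an absolute factor larger than $1$. Indeed, let $\Phi$ be the $m\times m$ identity matrix, $y=(1,\dots,1)$ and $\beta>m$. Then $x_1=e_{i_0}$ and $\norm{r_1}_2^2=(1-1/m)\norm{r_0}_2^2$, while $\theta^*\to1/m$ as $\beta\to\infty$.

The simulations in~\cite{CERA19} suggest that the condition $\beta>\norm{x^*}_1$ is necessary. If $\beta<\norm{x^*}_1$, then \eqref{eq:iterates} keeps the residual away from zero. In the case of equality, the classical zigzagging argument~\cite{CC68,W70} applies.

\begin{Proposition}
Let $m<\frac12(\mu^{-1}+1)$ and $\beta=\norm{x^*}_1$. Then $\norm{r_k}_2^2\le4\beta^2/k$ for $k\ge1$. If $|\Lopt|\ge2$, the algorithm never stops and $\sum_k\norm{r_k}_2=\infty$, so the convergence is not exponential.
\end{Proposition}

\begin{proof}
As in Appendix~\ref{app:rate}, $w=\Phi s_k-y$ satisfies $\ps{w,r_k}\ge0$ and $\norm{w}_2\le2\beta$. The step $t/(1+t)$ with $t=\norm{r_k}_2^2/(4\beta^2)$ gives
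\[
\norm{r_{k+1}}_2^2\le\frac{\norm{r_k}_2^2+4\beta^2t^2}{(1+t)^2}=\frac{\norm{r_k}_2^2}{1+t}.
\]
So $\norm{r_k}_2^{-2}$ increases by at least $1/(4\beta^2)$ at each iteration, which proves the first claim.

Let $|\Lopt|\ge2$. Then $s_k-x^*$ is nonzero and supported in $\Lopt$, so $w\ne0$ by Lemma~\ref{lem:norm}. The derivative of $\frac12\norm{(1-\gamma)r_k-\gamma w}_2^2$ at $\gamma=1$ is $\ps{w,r_k}+\norm{w}_2^2>0$, hence $\gamma_k<1$. The inequality $\norm{x_{k+1}}_1\le(1-\gamma_k)\norm{x_k}_1+\gamma_k\beta$ now yields
\begin{equation}\label{eq:product}
\norm{x^*-x_k}_1\ge\beta-\norm{x_k}_1\ge\beta\prod_{l<k}(1-\gamma_l)>0,
\end{equation}
and $r_k\neq0$ by~\eqref{eq:iterates}. Suppose that $\sum_k\norm{r_k}_2<\infty$. By~\eqref{eq:iterates}, $x_k\to x^*$ and the numbers $\gamma_k\norm{s_k-x_k}_1=\norm{x_{k+1}-x_k}_1$ are summable. Since $x^*$ is none of the points $\pm\beta e_i$, we have $\liminf_k\norm{s_k-x_k}_1>0$, so $\sum_k\gamma_k<\infty$. The product in~\eqref{eq:product} then has a positive limit, which contradicts $x_k\to x^*$.
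\end{proof}

\section{Conclusion}

The guarantees of~\cite{CERA19} follow from two elementary facts. The largest coefficient of the error forces the selected atom to be correct and well correlated with the residual. When $\norm{x^*}_1<\beta$, an FW step achieves a fixed fraction of the decrease of an MP step. Incoherence enters only in the first fact, and the size of the $\ell_1$ ball only in the second.

\appendices

\section{Proof of Theorem~\ref{th:rate}}\label{app:rate}

\begin{proof}
Put $\delta=\beta-\norm{x^*}_1>0$, $D=\beta+\norm{y}_2$ and $w=\Phi s_k-y$. Then $\norm{w}_2\le D$ and, by~\eqref{eq:basic},
\[
\ps{w,r_k}=\beta c_k-\ps{\Phi x^*,r_k}\ge\delta c_k .
\]
For any $t\ge0$, the step $\gamma=t/(1+t)$ lies in $[0,1]$ and leaves the residual
\[
(1-\gamma)r_k-\gamma w=\frac{r_k-tw}{1+t}.
\]
The line search does at least as well, and $1+t\ge1$, so
\[
\norm{r_{k+1}}_2^2\le\norm{r_k-tw}_2^2\le\norm{r_k}_2^2-2t\delta c_k+t^2D^2 .
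\]
Taking $t=\delta c_k/D^2$ and using~\eqref{eq:corr},
\[
\norm{r_{k+1}}_2^2\le\norm{r_k}_2^2-\frac{\delta^2}{D^2}\,c_k^2\le(1-\theta^*)\norm{r_k}_2^2 .
\]
Finally, $\norm{y}_2\le\norm{x^*}_1<\beta$ gives $D\le2\beta$, whence $\theta^*\ge4\theta$.
\end{proof}

\section{Proof of Theorem~\ref{th:beta}}\label{app:beta}

We use the standard diagonal dominance estimate (see~\cite{T04}).

\begin{Lemma}\label{lem:norm}
If $\eta>0$ and $v$ is supported in $\Lopt$, then $\norm{v}_1\le\sqrt{m/\eta}\,\norm{\Phi v}_2$.
\end{Lemma}

\begin{proof}
By $|v[i]v[j]|\le\frac12(v[i]^2+v[j]^2)$ and the Cauchy-Schwarz inequality,
\[
\norm{\Phi v}_2^2\ge\sum_{i\in\Lopt}v[i]^2\Bigl(1-\sum_{j\in\Lopt\setminus\{i\}}|\ps{\varphi_i,\varphi_j}|\Bigr)
\ge\eta\norm{v}_2^2\ge\frac{\eta}{m}\norm{v}_1^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:beta}]
Lemma~\ref{lem:norm} gives $\norm{x^*}_1\le\norm{y}_2\sqrt{m/\eta}<\beta$, so Theorem~\ref{th:rate} applies.
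\end{proof}

\end{document}
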